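# COMBINING K FIXED RULES FROM THEIR ERROR COUNTS CAN TAKE $K^{(1-o(1))K}$ SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax boosting (MBoost) combines base rules using their estimated errors and the distribution of unlabeled instances. For $K$ fixed rules, $n$ validation samples, and a logistic ground truth with coefficients of L1 norm at most $B$, it guarantees excess log-risk $O(B\sqrt{\log K/n})$. However, this bound can be far above the parametric rate $K/n$, and it is vacuous for large $B$. This paper shows that every method with the same inputs has both limitations. The bound is optimal up to constants when $K\le n$ is large and $(1/2+\delta)\log n\le B\le\exp(K^{1-\delta})$, for any fixed $\delta\in(0,1/2)$. With unrestricted coefficients, the worst-case sample complexity is $K^{(1+o(1))K}$, even if a weighted vote makes no mistakes. This remains true when the exact joint errors of all groups of up to $K^{o(1)}$ rules are revealed. The proof constructs a halfspace in $d$ Boolean variables that requires weight $d^{(1/2-o(1))d}$ from every sign-representing integer polynomial of degree $d^{o(1)}$, extending Håstad's bound for linear polynomials.

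## 1 INTRODUCTION

Minimax methods build an ensemble from very little supervised information. Labeled samples provide an error estimate for each base rule, and unlabeled samples show how the rules vote together (Balsubramani & Freund, 2016). The MBoost formulation of Anonymous (2027) applies this principle to strong rules such as neural networks. It bounds the excess risk by the uncertainty in the error estimates, weighted by the coefficients of the best combination.

It is natural to expect that this guarantee can be much improved. Combining $K$ fixed rules is a $K$-parameter problem, for which labeled samples give a rate of about $K/n$. Moreover, the guarantee treats estimation errors as adversarial. Real validation errors are exact integer counts with a known dependence structure, and a better method might exploit them. Such a method could also use measures of diversity, for instance how often two rules fail together.

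This paper shows that, in the worst case, these refinements gain essentially nothing. The lower bounds hold for every learner that knows the instance distribution and sees the validation sample only through error counts of rules fixed in advance. The contributions are the following.

- We show that the rate $\min\{1,B\sqrt{\log K/n}\}$ is minimax optimal for large $K\le n$ and $(1/2+\delta)\log n\le B\le\exp(K^{1-\delta})$. This holds with joint errors of any fixed order, and the constant $1/2$ cannot be lowered.
- We show that the minimax rate with unrestricted coefficients is of order $\min\{1,K^{(1/2+o(1))K}/\sqrt n\}$, for joint errors of order $r=K^{o(1)}$ and $n\ge K^{20r}$. The lower bound uses noiseless labels.
- We construct a halfspace in $d$ variables for which polynomials of degree $d^{o(1)}$ need weight $d^{(1/2-o(1))d}$. The constant $1/2$ is optimal.

**Notation:** $[K]=\{1,\dots,K\}$; $\sigma(u)=(1+e^{-u})^{-1}$; logarithms are natural; $\mathrm{TV}$ is total variation distance; $|\xi|$ and $\|\xi\|_1$ are the absolute value of a signed measure and its total mass; and $\check\pi$ is the law of $-z$ for $z\sim\pi$.

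## 2 PRELIMINARIES

This section reviews the closest results and defines the class of learners.

### 2.1 RELATED WORK

Upper bounds that multiply estimation errors by coefficients go back to regularized maximum entropy (Dudík et al., 2004). For ensembles, they appear in An & Dasgupta (2024) and in Theorem 3 of Anonymous (2027). Classical aggregation lower bounds do not show that they are tight, since they give a slow rate only when $K$ is at least of order $\sqrt n$ (Tsybakov, 2003).

Exact population errors and the instance distribution determine a noiseless weighted vote (Chow, 1961). Daniely & Feldman (2019) prove a $2^{\Omega(K)}$ lower bound for learning halfspaces from non-adaptive statistical queries by comparing a function with its negation. Dagan & Feldman (2020) treat large margins through moment matching. We use both ideas. Their model allows arbitrary queries but perturbs the answers, whereas ours has bounded-order queries and exact sample counts. The models are incomparable, and a superexponential bound is impossible in theirs because $2^{O(K)}$ queries reveal the whole distribution.

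Every halfspace in $d$ Boolean variables has integer weights of size at most $d^{(1/2+o(1))d}$ (Muroga, 1971), and this is tight (Håstad, 1994; Alon & Vu, 1997). For representations of a halfspace by polynomials of degree $D$, Beigel (1994) proves a weight bound of $2^{\Omega(d/D^2)}$. Sherstov (2021) obtains $2^{\Omega(d)}$ for $D$ up to a constant fraction of $d$. The larger bounds of Podolskii (2009) concern functions that are not halfspaces. We know of no earlier superexponential bound for a halfspace against polynomials of degree three or more.

### 2.2 PROBLEM FORMULATION

Let $\mathbf h=(h_1,\dots,h_K):\mathcal X\to\{\pm1\}^K$ be fixed base rules, and let $p^*$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $p_x^*$. A rule $\hat p(y|x)$ has risk $R(\hat p)=\mathbb E_{p^*}\{-\log\hat p(y|x)\}$ and excess risk $R(\hat p)-R_{\rm Bayes}$. Its classification error is that of its more probable label, with ties resolved as $+1$.

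Write $p_\mu(y|x)=\sigma(y\,\mu^\top\mathbf h(x))$. The class $\mathcal P_B$ consists of distributions with an arbitrary marginal and conditional $p_\mu$ for some $\|\mu\|_1\le B$. A distribution is *noiseless* if $y\,\mu^\top\mathbf h(x)>0$ almost surely for some $\mu$. The class $\mathcal P_\infty$ consists of all the $\mathcal P_B$ together with the noiseless distributions.

For $n$ independent validation samples, the joint error counts are

$$T_A=\sum_{i=1}^n\mathbb I\{h_k(x_i)\ne y_i\text{ for all }k\in A\},\qquad A\subseteq[K].\tag{1}$$

An *order-$r$ learner* receives $\mathbf h$, $p_x^*$, $n$, and all $T_A$ with $1\le|A|\le r$. It may be randomized, use unlimited computation, and return any rule. In particular, it can simulate any number of independent unlabeled samples.

The minimax excess risk $\mathcal E_r(n,K,B)$ is the infimum of the values $\varepsilon$ for which some order-$r$ learner has excess risk at most $\varepsilon$ with probability at least $3/4$, for every $\mathbf h$ and every $p^*\in\mathcal P_B$.

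With empirical errors $e_k=T_{\{k\}}/n$, MBoost returns $p_{\hat\mu}$, where $\hat\mu$ solves

$$\min_\mu\ \mathbf e^\top\mu+\mathbb E_{p_x^*}\{\log\psi(x,\mu)\}+\sum_k\lambda_k|\mu_k|,\qquad\psi(x,\mu)=\sum_{y=\pm1}\exp\Big(-\!\!\sum_{k:h_k(x)\ne y}\!\!\mu_k\Big).\tag{2}$$

This is an order-1 learner for any penalties computed from its inputs. Our upper bounds for MBoost use $\lambda_k=\lambda:=\sqrt{\log(8K)/(2n)}$. The objective is linked to the log-loss by the identity

$$-\log p_\mu(y|x)=\sum_k\mu_k\mathbb I\{h_k(x)\ne y\}+\log\psi(x,\mu).\tag{3}$$

## 3 OPTIMAL RATES WITH BOUNDED COEFFICIENTS

The first theorem identifies a range in which the MBoost guarantee can be improved only by a constant factor.

**Theorem 1.** Fix an integer $r\ge1$ and $\delta\in(0,1/2)$.

1) For all $n$, $K$, and finite $B$,
$$\mathcal E_r(n,K,B)\le\min\Big\{\log2,\ B\sqrt{\frac{2\log(8K)}{n}},\ \frac{16Ke^B}{n}\Big\}.\tag{4}$$
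MBoost attains the middle term.

2) There are $c,K_0>0$, depending only on $r$ and $\delta$, such that if $K_0\le K\le n$ and $(1/2+\delta)\log n\le B\le\exp(K^{1-\delta})$, then
$$\mathcal E_r(n,K,B)\ge c\min\Big\{1,\ B\sqrt{\frac{\log K}{n}}\Big\}.\tag{5}$$

*Proof.* See Appendix B. □

The middle term in (4) is the guarantee of Anonymous (2027), specialized to this setting. The lower bound matches its dependence on all three parameters. It applies to very small ensembles, such as $K=B=\lceil\log n\rceil$, for which labeled samples give a rate of $1/n$ up to logarithms.

The last term in (4) shows that the threshold $\frac12\log n$ is sharp. If $K=n^{o(1)}$ and $B\le(1/2-\delta)\log n$, individual errors already give excess risk at most $n^{-1/2-\delta+o(1)}$.

## 4 OPTIMAL RATES WITH UNRESTRICTED COEFFICIENTS

The next theorem determines the price of removing the coefficients from the guarantee.

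**Theorem 2.** Fix $\delta\in(0,1/2)$.

1) For all $n$, $K$, and $p^*\in\mathcal P_\infty$, with probability at least $3/4$ the classification error of MBoost exceeds the Bayes error by at most $4K^{K/2+1}\lambda$. A smoothed version of MBoost gives
$$\mathcal E_1(n,K,\infty)\le2^{K+2}K^{K/2+1}\lambda.$$

2) Let $K\ge K_0(\delta)$, $1\le r\le K^{\delta/8}$, $n\ge K^{20r}$, and
$$0<\varepsilon\le\min\Big\{1-\frac1K,\ \frac{K^{(1/2-\delta)K}}{\sqrt n}\Big\}.$$
There are $K$ base rules and two noiseless distributions with a common marginal under which every base rule has error at most $\varepsilon/2+r/K$. Every order-$r$ learner has, under one of these distributions, classification error at least $\varepsilon/2$ with probability at least $0.49$. In particular, $\mathcal E_r(n,K,\infty)\ge(\varepsilon/2)\log2$.

*Proof.* See Appendix C. □

At $n=\lfloor K^{(1-2\delta)K}\rfloor$, no learner can guarantee an error below $1/2-1/(2K)$, although a perfect vote exists. MBoost reaches any fixed positive error once $n\ge K^{(1+\delta)K}$ and $K$ is large. Thus the sample size beyond which a fixed error in $(0,1/2)$ can be guaranteed for noiseless labels is $K^{(1+o(1))K}$, for every $r=K^{o(1)}$.

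Taking $\varepsilon$ to be a small constant gives an example with strong rules. Each rule is highly accurate and their best combination is perfect, yet no learner can reliably improve on a single rule by more than $r/K$.

Some lower limit on $n$ is necessary when $r$ grows. A nonzero function on the cube that is orthogonal to all polynomials of degree at most $r$ has at least $2^{r+1}$ nonzero values. Hence, for $n<2^r$, the counts determine the multiset of vectors $y_i\mathbf h(x_i)$, and a consistent vote can be fitted.

The superexponential growth in Theorem 2 comes from the following construction.

**Theorem 3.** For every $\delta\in(0,1/2)$ and all sufficiently large $d$, there is a halfspace $f:\{\pm1\}^d\to\{\pm1\}$ with the following property. Every real polynomial $F$ of degree at most $d^{\delta/6}$ with $fF\ge1$ on the cube satisfies
$$\max_{z\in\{\pm1\}^d}|F(z)|\ge d^{(1/2-\delta)d}.$$

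*Proof.* See Appendix D. □

In particular, every integer polynomial of that degree that strictly sign-represents $f$ has total absolute coefficient weight at least $d^{(1/2-\delta)d}$. By Muroga's bound, a linear polynomial achieves $d^{(1/2+o(1))d}$.

The proof uses Håstad's lexicographic ordering of Fourier coefficients and Beigel's method of forcing a polynomial to grow at each sign change. Beigel spends fresh variables on every step. Here there are almost $d$ steps, each gaining a factor of almost $\sqrt d$, so variables must be reused. We repeatedly discard old groups of active variables, and use lines in $\mathbb F_q^3$ to find a new group disjoint from those that remain. Similar geometry is used for batch codes by Polyanskii & Vorobyev (2019).

## 5 LEARNING WITH THE VALIDATION INSTANCES

The following benchmark identifies the information that the counts lack. It combines standard estimators with the known sufficiency of $\sum_i y_i\mathbf h(x_i)$ for the labels (see Patrini et al., 2016).

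**Proposition 4.** Suppose a learner receives $\mathbf h$, $\mathbf e$, and the unlabeled validation instances $x_1,\dots,x_n$, with $n\ge2$. With probability at least $3/4$, it can achieve:

1) excess risk at most $4(K\log(1+2Bn)+1)/n$ on $\mathcal P_B$;

2) classification error $O(K\log n/n)$ on noiseless distributions.

*Proof.* See Appendix E. □

The particular instances on which the errors were counted can therefore be superexponentially more useful than their exact distribution. This matters for MBoost. Its theorems concern (2) with the population marginal, while its implementation (line 7 of Algorithm 1 in Anonymous, 2027) evaluates the second term on the labeled instances themselves. The implementation is thus not an order-1 learner. Replacing those instances by independent unlabeled data, however abundant, can be a large statistical loss.

## 6 CONCLUSION

For fixed base rules, and in the stated parameter ranges, MBoost makes essentially optimal worst-case use of error counts and the instance distribution. Its slow rate and its dependence on the coefficients come from these inputs. Joint errors of small groups of rules remove neither limitation, whereas keeping the validation instances gives nearly parametric rates.

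**Limitations and future work:** The lower bounds use specially constructed marginals. They do not cover base learners that inspect labeled samples or rules selected after seeing the counts. Theorem 1 does not determine the rate up to constants outside its stated range. The sample complexity for joint errors of order polynomial in $K$ also remains to be determined exactly.

## APPENDICES

## A MOMENT COMPARISON LEMMA

The counts depend on a sample only through its *pattern* $z=y\mathbf h(x)$, whose negative coordinates mark the rules that err. For laws $P,Q$ on a cube, define

$$\operatorname{dist}_D(P,Q)=\sup\{|\mathbb E_PF-\mathbb E_QF|:\ \deg F\le D,\ \|F\|_\infty\le1\}.$$

Let $\mathcal A$ be the family of nonempty subsets of $[K]$ of size at most $r$, and let $z^A$ be the pattern that is negative exactly on $A$. Define the law $\omega$ by choosing $A\in\mathcal A$ uniformly and returning $z^A$ or $z^\emptyset$ with equal probability.

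The next lemma shows that a component $\omega$ smooths the exact counts. It uses the classical techniques of Lindeberg replacement and extraction of a Bernoulli part.

**Lemma 5.** Let $P,Q$ be laws on $\{\pm1\}^K$ with $P,Q\ge\kappa\omega$ for some $\kappa>0$, and suppose $\operatorname{dist}_{2r}(P,Q)\le\gamma$. The laws of $(T_A)_{A\in\mathcal A}$ under $P^n$ and $Q^n$ have total variation distance at most
$$CK^{8r}\kappa^{-3/2}\big(\gamma\sqrt n+1/\sqrt n\big),$$
where $C$ is universal.

*Proof.* Put $J=|\mathcal A|\le K^r$ and $m=\kappa n/(4J)$. We may assume $m\ge16$, since otherwise the bound is trivial for $C\ge8$. For $A\in\mathcal A$, define

$$c_A(z)=\sum_{A'\in\mathcal A,\ A'\supseteq A}(-1)^{|A'\setminus A|}\,\mathbb I\{z_k=-1\text{ for all }k\in A'\}.$$

This change of coordinates is unitriangular, so observing the counts is equivalent to observing $\sum_i\mathbf c(z_i)$. Each $c_A$ is integer-valued, has degree at most $r$, and satisfies $|c_A|\le J$. Also, $\mathbf c(z^\emptyset)=0$, and $\mathbf c(z^A)$ is the $A$th unit vector for $A\in\mathcal A$.

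Replace the samples from $P$ by samples from $Q$ one at a time. In a given step, generate each of the other $n-1$ samples from $\omega$ with probability $\kappa$ and from its residual law otherwise. Condition on everything about these samples except the fair coins in $\omega$. Their sum then has the law of a translate of

$$b=\bigotimes_{A\in\mathcal A}\operatorname{Bin}(m_A,1/2),$$

where $m_A$ counts the draws that selected $A$. Each $m_A$ is binomial with mean at least $2m$. Thus all $m_A\ge m$ except with probability at most $Je^{-m/4}$.

Let $1+\Delta_A$ denote translation by the $A$th unit vector. The first difference of $\operatorname{Bin}(a,1/2)$ has L1 norm equal to twice its largest atom, which is at most $2/\sqrt a$. When all $m_A\ge m$, split each binomial into three independent parts of size at least $m/4$. Applying each difference to a separate part gives

$$\|\Delta_{A_1}\cdots\Delta_{A_j}b\|_1\le(4/\sqrt m)^j,\qquad j\le3.\tag{6}$$

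For the replaced sample, write $c'_A=c_A+J\in[0,2J]$. This common shift does not affect distances. Translation by $\mathbf c'(z)$ is a product of at most $2J^2$ factors $1+\Delta_{A_l}$. Expand the product and group its terms of order at least three by their first three factors:

$$\prod_l(1+\Delta_{A_l})=\sum_{|\alpha|\le2}\prod_A\binom{c'_A(z)}{\alpha_A}\Delta_A^{\alpha_A}+\sum_{l_1<l_2<l_3}\Delta_{A_{l_1}}\Delta_{A_{l_2}}\Delta_{A_{l_3}}\prod_{l>l_3}(1+\Delta_{A_l}).$$

Here $\alpha$ ranges over nonnegative integer vectors indexed by $\mathcal A$.

Apply this identity to $b$ and compare expectations under $P$ and $Q$. The term $\alpha=0$ cancels. There are at most $2J^2$ other terms in the first sum, and their coefficients are polynomials of degree at most $2r$ bounded by $4J^2$. By (6), they contribute $O(J^4\gamma m^{-1/2})$. Translations preserve the L1 norm, so the second sum contributes $O(J^6m^{-3/2})$. This last bound also absorbs $Je^{-m/4}$. Summing over the $n$ steps proves the lemma. □

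## B PROOF OF THEOREM 1

**Upper bounds.** The constant rule $1/2$ gives the first term in (4).

Let $\mathbf e^*$ be the vector of population errors. By Hoeffding's inequality, with probability at least $3/4$,

$$\|\mathbf e-\mathbf e^*\|_\infty<\lambda.\tag{7}$$

By (3), the objective in (2) equals $R(p_\mu)+(\mathbf e-\mathbf e^*)^\top\mu+\lambda\|\mu\|_1$. Under (7), it is coercive and lies between $R(p_\mu)$ and $R(p_\mu)+2\lambda\|\mu\|_1$. A minimizer therefore exists and has excess risk at most $2\lambda B$.

For the third term, let $\Sigma=\mathbb E\{\mathbf h\mathbf h^\top\}$ and $\|u\|_*^2=u^\top\Sigma^+u$ on the range of $\Sigma$. Put

$$\mathbf g(\mu)=\mathbb E\{(2\sigma(\mu^\top\mathbf h)-1)\mathbf h\},\qquad\hat{\mathbf g}=\mathbf 1-2\mathbf e=\frac1n\sum_iy_i\mathbf h(x_i).$$

For the true $\mu$, we have $\mathbb E\|\hat{\mathbf g}-\mathbf g(\mu)\|_*^2\le K/n$. Let $\tilde\mu$ minimize $\|\hat{\mathbf g}-\mathbf g(\cdot)\|_*$ over the L1 ball of radius $B$. With probability at least $3/4$, $\|\mathbf g(\tilde\mu)-\mathbf g(\mu)\|_*\le4\sqrt{K/n}$.

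The excess risk of $p_{\tilde\mu}$ is at most the symmetrized divergence

$$H=\tfrac12(\mu-\tilde\mu)^\top(\mathbf g(\mu)-\mathbf g(\tilde\mu)).$$

Set $s^2=(\mu-\tilde\mu)^\top\Sigma(\mu-\tilde\mu)$. Since $\sigma'\ge e^{-B}/4$ on $[-B,B]$, we have $e^{-B}s^2/4\le H\le2s\sqrt{K/n}$. Hence $H\le16Ke^B/n$.

**Lower bound.** Put $D=2r$. Constants below depend only on $r$ and $\delta$, and $K_0$ is sufficiently large.

*Step 1: a separable law that resembles its negation.* This step is additive secret sharing over the integers. Related halfspaces appear in Goldmann et al. (1992).

Let $N=2^l$ be the largest power of two with $(D+1)N\le\delta B/8$ and $N\le\sqrt n$. Then $N\ge2$ and $N\ge c\min\{B,\sqrt n\}$. A block of $l$ signs encodes, through $\sum_{i=0}^{l-1}2^iz_i$, a unique odd integer in $[-N+1,N-1]$. Take $D+1$ blocks and let $w^\top z$ be the sum of their integers. Then $\|w\|_1\le\delta B/8$. Let $\pi$ be uniform on $\{z:w^\top z=1\}$.

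Consider any $D$ blocks, and let $S$ be their sum, which is even. Under $\pi$, they are uniform subject to $-N+2\le S\le N$. Under $\check\pi$, they are uniform subject to $-N\le S\le N-2$. The number of configurations with a given even sum is symmetric and unimodal, being a convolution of uniform sequences. The two marginals therefore have total variation distance at most $1/N$.

Let $E_i$ average a function uniformly over block $i$. If $\deg F\le D$, every monomial misses a block, so $\prod_i(1-E_i)F=0$. Thus

$$F=\sum_{j=1}^{D+1}E_j\prod_{i<j}(1-E_i)F.$$

The $j$th term does not depend on block $j$ and is bounded by $2^{j-1}\|F\|_\infty$. It follows that $\operatorname{dist}_D(\pi,\check\pi)\le2^{D+2}/N$.

Write $\equiv$ for equality of integrals of all polynomials of degree at most $D$. By the Hahn–Banach theorem, there is a signed measure $\xi$ with

$$\xi\equiv\pi-\check\pi,\qquad0<\|\xi\|_1\le2^{D+2}/N.\tag{8}$$

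*Step 2: moving the discrepancy to easy instances.* Use $M=\lfloor K^{\delta/(64r)}\rfloor$ copies of this cube, called slots. Add $G$ gate coordinates, where $G$ is the smallest even integer at least $8D/\delta$. Since $l\le2\min\{K^{1-\delta},\log n\}$ and $K\le n$, the total number of coordinates satisfies

$$K'=G+M(D+1)l\le\min\{K,n^{\delta/(32r)}\}.\tag{9}$$

Let $\nu_0$ be uniform on gate patterns with sum zero. Let $\nu_1$ be uniform on gate patterns with at most $D$ negative entries. Values on the support of $\nu_1$ determine a multilinear polynomial of degree at most $D$. Hence there is a signed measure $\nu'\equiv\nu_0$ with $|\nu'|\le C\nu_1$.

Put $\bar\pi=(\pi+\check\pi)/2$ and define

$$\rho_i=\Big(1-\frac i{D+1}\Big)\bar\pi+\frac i{D+1}\frac{|\xi|}{\|\xi\|_1},\qquad\rho=\nu_1\otimes\frac1{D+1}\sum_{i=1}^{D+1}\rho_i^{\otimes M}.$$

Let $[\alpha;\alpha']_j$ be the product measure with $\alpha$ in slot $j$ and $\alpha'$ in all other slots. Set

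$$\xi_j=\nu'\otimes\sum_{i=1}^{D+1}(-1)^{i+1}\binom{D+1}{i}[\xi;\rho_i]_j.$$

The integral of a monomial of degree at most $D$ against $[\xi;\rho_i]_j$ is a polynomial of degree at most $D$ in $i$. Its difference of order $D+1$ vanishes, so the displayed sum extrapolates it to $i=0$. In addition, $|\xi|\le(D+1)\|\xi\|_1\rho_i$ for $1\le i\le D+1$. Using (8), we obtain

$$\xi_j\equiv\nu_0\otimes[\pi-\check\pi;\bar\pi]_j,\qquad|\xi_j|\le(C/N)\rho.\tag{10}$$

*Step 3: the distributions.* Take $\mathcal X=\{\pm1\}^{K'}$ and $h_k(x)=x_k$. The remaining $K-K'$ rules repeat $h_1$ and add no information. With $\omega$ defined on these $K'$ coordinates and $\varepsilon\le1/2$, let the marginal be

$$Q_0=\varepsilon\,\nu_0\otimes\bar\pi^{\otimes M}+\frac{1-\varepsilon}{2}(\rho+\omega).$$

For $j\in[M]$, let $\mu_j$ have coefficient $(1-\delta/8)B/G$ on each gate, $w$ on slot $j$, and zero elsewhere. Then $\|\mu_j\|_1\le B$. Let $P_j$ be the law of $yx$ when $x\sim Q_0$ and labels follow $p_{\mu_j}$.

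On the first component of $Q_0$, the gates cancel and $\mu_j^\top x=\pm1$ depends only on slot $j$. All other factors are symmetric and independent of that slot. The pattern on this component therefore has law

$$\nu_0\otimes[\bar\pi+\beta(\pi-\check\pi);\bar\pi]_j,\qquad\beta=\sigma(1)-1/2.$$

On the other components at most $D$ gates are negative, so

$$\mu_j^\top x\ge(1-\delta/8)(1-2D/G)B-\delta B/8\ge(1-\delta/2)B\ge\tfrac{1+\delta}{2}\log n.$$

There, $y=1$ except with probability at most $n^{-(1+\delta)/2}$.

Choose $\varepsilon=c_0\min\{1,N\sqrt{\log M/n}\}$ with $c_0$ small, and set $Q_j=Q_0+\varepsilon\beta\xi_j$. By (10), $\xi_j$ has total mass zero and $Q_j$ is a probability law. Moreover,

$$P_j,Q_j\ge\omega/8,\qquad\operatorname{dist}_D(P_j,Q_j)\le2n^{-(1+\delta)/2},\qquad\mathrm{KL}(Q_j\|Q_0)\le\chi^2(Q_j\|Q_0)\le C\varepsilon^2/N^2.$$

*Step 4: testing.* Let $j$ be uniform on $[M]$. By Fano's inequality, the probability of identifying $j$ from $n$ samples of $Q_j$ is at most

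$$\frac{Cn\varepsilon^2/N^2+\log2}{\log M}\le\frac14.$$

By Lemma 5 and (9), the counts under $P_j$ and $Q_j$ have total variation distance $O(n^{-\delta/4})\le1/4$. An order-$r$ learner therefore identifies $j$ with probability at most $1/2$.

For $j\ne j'$, the functions $p_{\mu_j}(1|\cdot)$ and $p_{\mu_{j'}}(1|\cdot)$ have squared $L^2(Q_0)$ distance at least $2\beta^2\varepsilon$. By Pinsker's inequality, a rule with excess risk below $\beta^2\varepsilon$ has squared distance below $\beta^2\varepsilon/2$ from the truth. The nearest candidate then identifies $j$. Hence $\mathcal E_r(n,K,B)\ge\beta^2\varepsilon$, which gives (5). □

## C PROOF OF THEOREM 2

**Upper bounds.** We use Chow's argument with bounded weights, as in Birkendorf et al. (1998).

Under (7), the objective in (2) is coercive, as shown in Appendix B. Let $\hat\mu$ be a minimizer and put $\Delta(x)=p^*(1|x)-p_{\hat\mu}(1|x)$. The $k$th derivative of the second term in (2) is minus the error of $h_k$ under $p_x^*p_{\hat\mu}$. By optimality, that error is within $\lambda$ of $e_k$, and hence within $2\lambda$ of $e_k^*$. Equivalently,

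$$|\mathbb E\{\Delta h_k\}|\le2\lambda\qquad\text{for all }k.$$

Almost surely, $\Delta$ has the sign of $\theta^\top\mathbf h$. Here $\theta=\mu-\hat\mu$ for a logistic truth and $\theta=\mu$ for a noiseless truth. Perturb $\theta$ to remove its zeros on the cube while preserving all nonzero signs. The polyhedron

$$\{w:\ \operatorname{sign}(\theta^\top v)\,w^\top v\ge1\text{ for all }v\in\{\pm1\}^K\}$$

is nonempty and contains no line. A vertex $w$ solves a nonsingular system with entries and right-hand sides in $\{\pm1\}$. Cramer's rule and Hadamard's inequality give $\|w\|_\infty\le K^{K/2}$. Therefore

$$\mathbb E|\Delta|\le\mathbb E\{\Delta\,w^\top\mathbf h\}\le\eta:=2K^{K/2+1}\lambda.$$

The excess classification error is at most $2\mathbb E|\Delta|\le2\eta$.

For the log-risk, let $m_v=p_x^*(\mathbf h=v)$ and predict

$$\hat p(y|v)=\frac{m_vp_{\hat\mu}(y|v)+\eta}{m_v+2\eta}.$$

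When $m_v>0$, the numerator is at least $m_vp^*(y|v)$. The excess risk is thus at most $\sum_{v:m_v>0}m_v\log(1+2\eta/m_v)\le2^{K+1}\eta$.

**Lower bound.** Apply Theorem 3 with $7\delta/8$ in place of $\delta$ and with $d=K-2r-3$. For large $K$, it covers degree $2r$ and gives a halfspace $f$ with bound

$$\Gamma\ge K^{(1/2-15\delta/16)K}.$$

Every $F$ of degree at most $2r$ with $\|F\|_\infty\le1$ then has $\min_vf(v)F(v)\le1/\Gamma$. By the minimax theorem, there is a law of $v$ under which $|\mathbb E\{f(v)F(v)\}|\le1/\Gamma$ for all such $F$.

Let $\pi$ be the law of $z=f(v)(1,v)$. Since $f$ is a halfspace, some $w$ satisfies $w^\top z>0$ on the support of $\pi$. For a function $F$ of $d+1$ variables,

$$F(z)-F(-z)=f(v)\big(F(1,v)-F(-1,-v)\big),$$

so $\operatorname{dist}_{2r}(\pi,\check\pi)\le2/\Gamma$.

Add $2r+2$ gates, and let $\nu_0$ be uniform on their patterns with sum zero. Take $h_k(x)=x_k$ on $\{\pm1\}^K$, with marginal

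$$p_x^*=\varepsilon\,\nu_0\otimes\pi+(1-\varepsilon)\omega.$$

Let $\mu_\pm$ have coefficient $\|w\|_1$ on each gate and $\pm w$ on the remaining coordinates. Set $y=\operatorname{sign}(\mu_\pm^\top x)$. On the first component, the two labelings are the constants $+1$ and $-1$. On the second, the gate sum is at least 2, so both labels are $+1$. The pattern laws are

$$P_+=\varepsilon\,\nu_0\otimes\pi+(1-\varepsilon)\omega,\qquad P_-=\varepsilon\,\nu_0\otimes\check\pi+(1-\varepsilon)\omega.$$

Each coordinate has mean at most $1/\Gamma$ in absolute value on the first component. Under $\omega$, it is negative with probability at most $r/(2K)$. Every base rule therefore has error at most $\varepsilon/2+1/(2\Gamma)+r/(2K)\le\varepsilon/2+r/K$.

Apply Lemma 5 with $\kappa=1/K$ and $\gamma=2\varepsilon/\Gamma$. For large $K$, the counts have total variation distance at most

$$CK^{8r+3/2}\big(2K^{-\delta K/16}+K^{-10r}\big)\le0.02.$$

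The two classification errors of any rule sum to at least $\varepsilon$, so they cannot both be below $\varepsilon/2$. Under one of the distributions, a learner thus has error at least $\varepsilon/2$ with probability at least $(1-0.02)/2=0.49$. Finally, the Bayes risk is zero and each misclassification has log-loss at least $\log2$. □

## D PROOF OF THEOREM 3

Set

$$D=\lfloor d^{\delta/6}\rfloor,\qquad s=8D^2,\qquad t=2s+1,\qquad k=\lfloor(1-6\delta/5)\log_2d\rfloor.$$

Let $q$ be the largest prime with $q^32^k\le d$. The prime number theorem gives $q^32^k=(1-o(1))d$. Since $q$ is of order $d^{2\delta/5}$, we also have $t=o(q)$.

We use variables indexed by $\Omega=\mathbb F_q^3\times\{\pm1\}^k$ and identify their assignments with subsets $S\subseteq\Omega$. The halfspace ignores the remaining variables, which we fix arbitrarily in $F$.

**Step 1: a polynomial inequality.** Let $S,C_1,\dots,C_L$ be pairwise disjoint, with $L\ge2D^2$. Let $U(a)$ be the average of $F(S\cup\bigcup_{i\in I}C_i)$ over $|I|=a$. The quantity being averaged has degree at most $D$ in the indicators of $I$. By symmetrization (Minsky & Papert, 1969), $U$ extends to a univariate polynomial of degree at most $D$.

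Write $H=\max_{a\in\{0,\dots,L\}}|U(a)|$ and $H'=\max_{[0,L]}|U'|$. Then $|U|\le H+H'/2$ on $[0,L]$. Markov's polynomial inequality gives $H'\le(2D^2/L)(H+H'/2)$. As in Ehlich & Zeller (1964), it follows that

$$|U(a+1)-U(a)|\le4D^2H/L,\qquad a=0,\dots,L-1.\tag{11}$$

**Step 2: lines.** Consider the $tq^2$ affine lines in $\mathbb F_q^3$ with directions $(1,\tau,\tau^2)$ for $\tau=0,\dots,t-1$. Any three of these directions are linearly independent. Exactly $t$ of the lines pass through a given point $v$. Removing $v$ from them gives the *punctured lines at $v$*.

Any line $\ell$ meets at most two punctured lines at $v$. If $v\in\ell$, it meets at most one. Otherwise, all lines through $v$ that meet $\ell$ lie in a single plane, which contains at most two of the directions.

The real functions on $\mathbb F_q^3$ that sum to zero on each of our lines form a space of dimension $m\ge q^3-tq^2$. Gaussian elimination gives a basis $\phi_1,\dots,\phi_m$ and points $v_1,\dots,v_m$ with $\phi_j(v_{j'})=\mathbb I\{j=j'\}$. Consequently,

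$$\sum_{v\in\ell\setminus\{v_{j'}\}}\phi_j(v)=-\mathbb I\{j=j'\}\tag{12}$$

for each of our lines $\ell$ through $v_{j'}$.

**Step 3: the halfspace.** A *level* is a pair $(j,A)$ with $j\in[m]$ and $A\subseteq[k]$. Number the $m2^k$ levels in nondecreasing order of $|A|$. For level $i=(j,A)$, define the linear form

$$u_i(S)=\sum_{(v,b)\in S}\phi_j(v)\prod_{l\in A}b_l.$$

Let $f(S)$ be the sign of the last nonzero $u_i(S)$, and let $f(S)=1$ if all of them vanish. This is a halfspace, since it equals $\operatorname{sign}(1+\sum_iW^iu_i(S))$ for sufficiently large $W$.

A *cell* of level $(j,A)$ is a set

$$(\ell\setminus\{v_j\})\times\{b:b_A=\zeta\},$$

where $\ell$ is one of our lines through $v_j$ and $\zeta\in\{\pm1\}^A$. A *block* of that level is a nonempty union of its cells with the same line $\ell$.

By (12), the form of level $(j,A)$ vanishes on a cell of level $(j',A')$ unless $j=j'$ and $A\subseteq A'$. Thus each form vanishes on all cells of earlier levels. On a cell of its own level, its value is $-2^{k-|A|}\prod_{l\in A}\zeta_l$. If $A\ne\emptyset$, each punctured line at $v_j$ therefore carries $2^{|A|-1}$ disjoint cells of each sign.

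**Step 4: discarding a block.** Suppose $\deg F\le D$ and $fF\ge1$. Let $M_i$ be the maximum of $|F(S)|$ over disjoint unions of at most $s$ blocks of levels at most $i$. The empty union is allowed, so $1\le M_0\le M_1\le\cdots$.

Let $S$ be a disjoint union of $s+1$ blocks of levels at most $i$. Apply (11) to these blocks, starting from the empty set. We have $|U(a)|\le M_i$ for $a\le s$ and $U(s+1)=F(S)$. Hence $|F(S)|\le M_i+\frac12\max\{M_i,|F(S)|\}$, and so

$$|F(S)|\le2M_i.\tag{13}$$

**Step 5: growth at each level.** We claim that, for level $i=(j,A)$,

$$M_i\ge\frac{2^{|A|}}{16D^2}\,M_{i-1}.\tag{14}$$

Put $L=2^{|A|-1}$. If $L<2D^2$, the claim follows from monotonicity. Otherwise, choose $S$ attaining $M_{i-1}$.

The projection of $S$ to $\mathbb F_q^3$ lies in at most $s$ lines. These meet at most $2s<t$ punctured lines at $v_j$, so some punctured line avoids the projection. Over that punctured line, take the $L$ cells on which $u_i$ has sign $-f(S)$. They are disjoint from one another and from $S$.

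Adding any nonempty collection of these cells to $S$ reverses $f$. Indeed, $u_i(S)=0$, and all later forms vanish on both $S$ and the new cells. For the average $U$ of Step 1, it follows that $|U(1)-U(0)|\ge M_{i-1}$.

Every set being averaged is a disjoint union of at most $s+1$ blocks of levels at most $i$, because the added cells form a single block. By (13), $H\le2M_i$. Inequality (11) now gives $M_{i-1}\le8D^2M_i/L$, which is (14).

Multiply (14) over all levels. The average of $|A|$ is $k/2$, so

$$\max|F|\ge\Big(\frac{2^{k/2}}{16D^2}\Big)^{m2^k}.$$

The base is at least a constant times $d^{1/2-14\delta/15}$, and $m2^k=(1-o(1))d$. For sufficiently large $d$, the right-hand side is at least $d^{(1/2-\delta)d}$. □

## E PROOF OF PROPOSITION 4

By (3), given the instances, the likelihood under $p_\mu$ depends on the labels only through $\mathbf e$. The learner can therefore draw labels uniformly among those consistent with $\mathbf e$. The resulting labeled sample has the same law as the original one.

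For any $L$ fixed rules, the progressive mixture estimator has expected log-risk at most that of the best rule plus $\log L/(n+1)$ (Catoni, 2004). Apply it to a $1/n$-net of the L1 ball of radius $B$, of size at most $(1+2Bn)^K$. The log-loss is 1-Lipschitz in $\mu$ for the L1 norm. The expected excess risk is thus at most $(K\log(1+2Bn)+1)/n$, and Markov's inequality gives the first claim.

For the second claim, use (2) with zero penalties and with the empirical marginal of $x_1,\dots,x_n$. By (3), its objective is the empirical log-loss, whose infimum is zero for noiseless labels. Any $\mu$ with objective below $(\log2)/n$ classifies all validation samples correctly. Homogeneous halfspaces in $\mathbb R^K$ have VC dimension $K$. With probability at least $3/4$, every consistent one has error $O(K\log n/n)$ (Blumer et al., 1989). □
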